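# The Minimax Trade-off Between Tasks and Demonstrations in Multitask Imitation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Representation transfer promises that demonstrations from many source tasks can stand in for demonstrations on a new one. For stochastic experts and general representation classes, the standard method has an error floor that disappears only when every source task has many demonstrations. We remove this floor and determine the trade-off that replaces it. Suppose that softmax experts share an arbitrary $D$-dimensional representation, and that we have $T$ source tasks, $N$ demonstrations per source task, and $M\ge N^2$ target demonstrations. Up to logarithmic factors, the minimax transfer risk scales as
$$M^{-1+\exp(-\Theta(u/D))},\qquad u=\min\Big\{N,\frac{\log T}{\log M}\Big\},$$
once $u\gtrsim D\log (2D)$. A constant number of demonstrations per source task therefore brings the rate arbitrarily close to the rate with a known representation, with no assumption on the dynamics. No method that freezes a representation and fits a linear head can achieve this.

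## 1 Introduction

In imitation learning (IL), an agent learns to act from expert demonstrations, which are usually the scarce resource. Multitask imitation learning (MTIL) pools demonstrations from $T$ source tasks to learn a representation, so that a target task can be solved from a small number $M$ of its own demonstrations. Such pools are often wide and shallow: there are many tasks, and each has only $N$ demonstrations. The basic question is how far $T$ can substitute for $N$.

Guarantees for general representation classes contain a term that decreases with $N$ but not with $T$ or $M$ [Maurer et al., 2016; Arora et al., 2020; Tripuraneni et al., 2020; Zhang et al., 2024]. Chan et al. [2023] state a bound in which the source data enter only through the product $NT$, but that bound cannot hold for the method they analyze (Section 4). Bounded $N$ is known to suffice for noiseless labels [Aliakbarpour et al., 2024] and for linear representations under design assumptions [Tripuraneni et al., 2021; Cai et al., 2026]. Neither result covers a stochastic expert with a nonlinear representation, whose state distribution depends on the task and on the expert itself.

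Our contributions are the following. (1) We give a procedure with transfer risk $\tilde O(M^{-1+\alpha})$ that uses only $O(D\log(2D/\alpha))$ demonstrations per source task. It applies to any finite representation class, with a number of tasks logarithmic in its size, and to arbitrary task-dependent dynamics. (2) We prove lower bounds for all learners. For small $\alpha$, both the number of demonstrations per task and the exponent in the number of tasks are optimal up to constant factors. (3) We show that every method that freezes a representation has a positive error floor at every finite $N$.

## 2 Preliminaries

A task is a discounted Markov decision process (MDP) together with an expert policy $\pi$. All tasks share a finite state space $\mathcal S$, a finite action space $\mathcal A$ with $|\mathcal A|\ge2$, and a discount factor $\gamma\in[0,1)$. The transitions, the initial distribution and the expert vary across tasks. None of our bounds depends on $|\mathcal S|$.

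Let $\nu(s)=(1-\gamma)\sum_{h\ge0}\gamma^h\,\mathbb P(S_h=s;\pi)$ be the expert's discounted state distribution. As in Chan et al. [2023], a demonstration is a pair $(s,a)$ with $s\sim\nu$ and $a\sim\pi(\cdot|s)$, and demonstrations are independent given the task. The **transfer risk** of a policy $\hat\pi$ is its excess log loss on the target task,
$$R(\hat\pi)=\mathbb E_{s\sim\nu}\,\mathrm{KL}\big(\pi(\cdot|s)\,\|\,\hat\pi(\cdot|s)\big).$$

Let $J_r$ denote the expected discounted return from the initial distribution under a reward $r:\mathcal S\times\mathcal A\to[0,1]$. The **policy error** is $\sup_r|J_r(\pi)-J_r(\hat\pi)|$. The performance difference lemma [Kakade and Langford, 2002] and Pinsker's inequality give
$$\text{policy error}\le\frac{\mathbb E_{s\sim\nu}\mathrm{TV}\big(\pi(\cdot|s),\hat\pi(\cdot|s)\big)}{(1-\gamma)^2}\le\frac{\sqrt{R(\hat\pi)}}{(1-\gamma)^2}.\tag{1}$$

We write $\mathrm{sig}(t)=1/(1+e^{-t})$. Logarithms are natural and unmarked norms are Euclidean or Hilbert norms. The letters $c,C$ denote positive absolute constants that may change between occurrences.

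## 3 Multitask Imitation Learning with Few Demonstrations per Task

Let $\Phi$ be a known finite class of maps from $\mathcal S$ to the unit ball of $\mathbb R^D$. Fix $B\ge1$ and a reference action $a_0$. Every expert has the form
$$\pi(a|s)\propto\exp\langle w_a,\phi^*(s)\rangle,\qquad w_{a_0}=0,\quad\|w_a\|\le B.\tag{2}$$
The representation $\phi^*\in\Phi$ is shared and the head $(w_a)$ is task-specific. The $T$ source tasks and the target task are drawn independently from an unknown distribution $Q$ over such tasks. The learner sees $N$ demonstrations from each source task and $M$ from the target task.

With constant $N$, neither the heads nor $\phi^*$ can be identified in general. Our procedure instead learns *constraints* that the target expert satisfies, and then learns within them.

Fix $\alpha\in(0,1]$ and a large absolute constant $C_0$, and set
$$n=\lceil C_0D\log(2BD/\alpha)\rceil,\qquad k=\lceil24nBD/\alpha\rceil,\qquad\lambda=B+\log M.\tag{3}$$
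Partition the unit ball into at most $M^\alpha$ *cells*, each contained in a ball of radius $h=3M^{-\alpha/D}$. One cell suffices if $h\ge1$. Otherwise use a maximal $h$-separated set, which has at most $(3/h)^D$ points.

For $\mathbf s=(s_1,\dots,s_n)$ and $y\in\{0,1\}^n$, let $X_\phi(\mathbf s,y)=\sum_iy_i\phi(s_i)$ and $|y|=\sum_i y_i$. We define three objects in the Euclidean space $\mathbb R^{\{0,1\}^n}$.

- $U_\phi(\mathbf s)$ is the subspace of functions of $y$ that, on each slice $\{|y|=j\}$, are polynomials of degree less than $k$ in $X_\phi(\mathbf s,y)$.
- $\Pi_\phi(\mathbf s)$ is the orthogonal projection onto $U_\phi(\mathbf s)^\perp$ if $\phi(s_1),\dots,\phi(s_n)$ lie in one cell, and is zero otherwise.
- For a real function $\theta$ on states, $p_\theta(\mathbf s)$ is the probability vector of $n$ independent bits with log-odds $\theta(s_1),\dots,\theta(s_n)$.

The constraint proposed by $\phi$ is that $\Pi_\phi(\mathbf s)p_\theta(\mathbf s)\approx0$ when $\theta$ is a log-odds function of an expert.

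**Training phase.** Consider a block $z=(s_i,a_i)_{i\le n}$ of demonstrations and an action $a\ne a_0$. If every $a_i$ lies in $\{a_0,a\}$, let $Y_a(z)$ be the standard basis vector indexed by $(\mathbf 1\{a_i=a\})_{i\le n}$. Otherwise let $Y_a(z)=0$. Let $\Psi$ be a feature map of the exponential kernel, $\langle\Psi(v),\Psi(v')\rangle=\exp(B\langle v,v'\rangle/n)$, and define
$$G_{\phi,\phi',a}(z)=\sum_y\big[\Pi_\phi(\mathbf s)Y_a(z)\big](y)\;\Psi\big(X_{\phi'}(\mathbf s,y)\big).$$
Take two disjoint blocks $z_t,z_t'$ from each source task $t$, and select
$$\hat\phi\in\arg\min_{\phi\in\Phi}\ \max_{\phi'\in\Phi,\,a\ne a_0}\hat\Gamma(\phi,\phi',a),\qquad\hat\Gamma(\phi,\phi',a)=\frac1T\sum_{t=1}^T\big\langle G_{\phi,\phi',a}(z_t),G_{\phi,\phi',a}(z'_t)\big\rangle.\tag{4}$$

**Transfer phase.** For $V\subseteq\mathcal S$, call $\theta:V\to[-B,B]$ *admissible* if
$$\|\Pi_{\hat\phi}(\mathbf s)p_\theta(\mathbf s)\|\le e^{-2n\lambda}\quad\text{for every $n$-tuple $\mathbf s$ of distinct states in $V$}.\tag{5}$$
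Fix a smallest $(4/M)$-cover in sup norm of the admissible functions, with values in $[-B,B]$. Let $\mathcal P_V$ be the set of softmax policies on $V$ whose logit is zero for $a_0$ and belongs to this cover for every other action.

Let $s_1,\dots,s_M$ be the states in the target demonstrations. To act at a state $s$, put the uniform prior on $\mathcal P_V$ with $V=\{s_1,\dots,s_M,s\}$. Let $\hat\pi_j(\cdot|s)$ be the posterior mean after the first $j$ target demonstrations, and output $\hat\pi=\frac1{M+1}\sum_{j=0}^M\hat\pi_j$.

We compare this procedure with all learners through the minimax risk
$$R^*(T,N,M)=\sup_{\mathcal S,\ |\Phi|\le2^M}\ \inf_{\text{learner}}\ \sup_{\phi^*,Q}\ \mathbb E\,R(\hat\pi).$$
Classes of size $2^M$ are rich enough that learning from scratch can have constant risk. Our main theorem follows, and Appendix B gives its analysis.

**Theorem 1 (Minimax Transfer Risk).** *Let $M\ge\max\{3,|\mathcal A|,e^B\}$ and $N\le\sqrt M$. Suppose that $u=\min\{N,\log T/\log M\}$ is at least $CD\log(2BD)$. Then*
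$$c\,M^{-1+\exp(-Cu/D)}\ \le\ R^*(T,N,M)\ \le\ C|\mathcal A|D(\log M)^3\,M^{-1+\exp(-cu/D)}.$$
*The procedure above attains the upper bound, and its expected policy error is at most $(1-\gamma)^{-2}$ times the square root of that bound. For every $T$, the minimax expected policy error is at least $c(1-\gamma)^{-1}M^{-1/2+\exp(-CN/D)}$.*

If $\phi^*$ were known, the exponent of $M$ in the risk would be $-1$. Halving the gap to this exponent costs on the order of $D$ more demonstrations per source task and a factor $M^{\Theta(D)}$ more tasks. Both resources are needed.

**Remark 1.** The restrictions $|\Phi|\le2^M$, $N\le\sqrt M$ and $e^B\le M$ are not needed for the general upper bound, Theorem 5. That bound also extends to infinite classes by taking $\Phi$ to be a sup-norm cover at scale $\epsilon_0=1/(B^2M(2nT+M))$. Indeed, its proof uses no relation between $\nu$ and $\pi$. Rounding $\phi^*$ with $\nu$ fixed changes each log-probability by at most $2B\epsilon_0$, and the risk is always at most $4B$, so the expected risk changes by $O(1/M)$. For a neural network with $P$ bounded weights that is Lipschitz in those weights, this gives $\log|\Phi|=O(P\log(1/\epsilon_0))$.

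## 4 Consequences

Our results are theoretical. They answer three questions about how demonstrations should be collected and used.

*(i) How much source data does a given target rate require?* Fix $D$, $B$ and $|\mathcal A|$, and consider $N\le\sqrt M$ with $M\to\infty$. By Theorems 5 and 7, for small fixed $\alpha$ the rate $\tilde O(M^{-1+\alpha})$ requires, and is attained with,
$$N=\Theta(D\log(1/\alpha)),\qquad T=M^{\Theta(D\log(1/\alpha))}.$$
For the rate $\mathrm{polylog}(M)/M$, the thresholds are $N=\Theta(D\log\log M)$ and $T=M^{\Theta(D\log\log M)}$.

*(ii) How diverse must the source tasks be?* No diversity constant multiplies the risk. Theorem 5 holds unchanged when the target task is drawn from any $Q'$ with $dQ'/dQ\le M^n$. Tasks like the target may therefore be polynomially rare among the sources.

*(iii) Does the usual pipeline achieve the same?* It does not. Call a method *frozen* if it computes any map $\psi:\mathcal S\to\mathbb R^D$ from the source data and then outputs a softmax policy that is linear in $\psi$. Multitask behavioural cloning is the frozen method that chooses $\psi\in\Phi$ by minimizing the source log loss jointly with $T$ heads.

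**Theorem 2 (Error Floors of Frozen Representations).** *Let $|\mathcal A|=2$ and $B=1$, and fix $N$.*

*(a) For every $D$ there is a finite $\Phi$ on which every frozen method has worst-case expected risk at least $\exp(-(2ND)^C)$, for all $T$ and $M$.*

*(b) There is a problem with $D=1$, $|\Phi|=2$ and identical tasks on which multitask behavioural cloning has risk at least $1/(40N)$, for every $M$, with probability tending to one as $T\to\infty$.*

For fixed $D$, reaching risk $\varepsilon$ thus requires $N=\Omega(1/\varepsilon)$ for multitask behavioural cloning and $N\ge(\log(1/\varepsilon))^{\Omega(1)}$ for any frozen method. Our procedure needs only a constant $N$.

Part (b) also shows that the transfer risk bound of Chan et al. [2023], which they state extends to stochastic experts, needs an additional term depending on $N$ alone. Their contraction step treats the $T$ fitted heads as fixed.

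## 5 Conclusion and Future Directions

We determined how the number of source tasks and the number of demonstrations per task control the exponent of the transfer risk. Many shallow tasks suffice for nearly the rate available with a known representation, provided that the learner does not freeze one.

Several questions remain. The constants inside the exponential in Theorem 1 do not match, and the lower bound in $T$ concerns the transfer risk rather than the policy error. The lower bounds are worst-case over representation classes and dynamics, so structured problems may need far fewer tasks. Our procedure also assumes realizability and is not computationally efficient.

## Appendix A. Related Work

The model of independently drawn tasks is due to Baxter [2000] and is used by Maurer et al. [2016] and Arora et al. [2020]. Tripuraneni et al. [2020], Chan et al. [2023] and Zhang et al. [2024] instead fix the target and assume task diversity. We take the policy class and the demonstration model from Chan et al. [2023], in the version with realizable stochastic experts.

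The closest work is Aliakbarpour et al. [2024]. They show that $D+2$ noiseless examples per task suffice for halfspace heads. With label noise, in the more general agnostic setting, their bounds need on the order of $D/\varepsilon^2$ examples per task. Alon et al. [2024] characterize when boundedly many noiseless examples suffice for empirical risk minimization, and Yang et al. [2015] estimate a prior over a VC class from boundedly many examples per task. The first two works rule out a representation by finding a sample that it cannot fit. No such sample exists for softmax experts.

The obstacle in Theorem 2(b) is the incidental parameter problem of Neyman and Scott [1948]. Projecting away the span of the likelihood vectors is the functional differencing idea of Bonhomme [2012]. Approximate versions are studied by Dhaene and Weidner [2023] and Beyhum et al. [2026]. That literature estimates common parameters or average effects. Here the common object is an arbitrary function that need not be identified, and we use the moment conditions to bound the complexity of a prediction problem.

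The statistic in (4) is a form of kernel conditional moment test [Muandet et al., 2020], computed within each task. The transfer phase is a transductive version of the averaged Bayes predictor of Yang and Barron [1999]. Moment matching is a standard route to lower bounds [e.g., Wu and Yang, 2016]. The main new steps are Theorems 4 and 6.

## Appendix B. Theoretical Analysis

The upper bound has two steps: (1) the constraints selected in the training phase hold on a new task, and (2) few functions satisfy them. Theorems 3–5 assume $M\ge\max\{3,|\mathcal A|\}$ and use the parameters in (3). For a task, write $\theta_a=\langle w_a,\phi^*(\cdot)\rangle$.

**Theorem 3 (Learned Constraint Bound).** *Suppose $N\ge2n$ and $T\ge e^{50n\lambda}\log(2|\Phi|)$. Draw a new task from $Q$ and $\mathbf s\sim\nu^n$. Then for each $a\ne a_0$,*
$$\mathbb E\|\Pi_{\hat\phi}(\mathbf s)p_{\theta_a}(\mathbf s)\|^2\le2e^{-10n\lambda}.$$

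An admissible function need not be close to a linear function of $\hat\phi$. The second step bounds the size of the admissible class directly, by a sign-rank argument.

**Theorem 4 (Admissible Class Bound).** *For every $\hat\phi$ and every $V$ with $|V|\le M+1$,*
$$\log|\mathcal P_V|\le C|\mathcal A|\,nM^\alpha\log^2(BM).$$

Together, the two steps give the general upper bound.

**Theorem 5 (Transfer Risk Upper Bound).** *Suppose $N\ge2n$ and $T\ge(Me^B)^{50n}\log(2|\Phi|)$. If the target task is drawn from any $Q'$ with $dQ'/dQ\le M^n$, then*
$$\mathbb E\,R(\hat\pi)\le\frac{C|\mathcal A|\,n\log^2(BM)}{M^{1-\alpha}}.$$

For the lower bound, we hide one bit of the representation at each of $L$ states. For integers $n\ge D$ and $L\ge2$, now unrelated to (3), set
$$d=D\min\big\{\lceil(n+1)2^{n/D}\rceil,\ (n+1)^{\lceil L/D\rceil}\big\}.\tag{6}$$
The construction uses *simple tasks* $(\nu,w)$, specified in Appendix C.1 by a state distribution and a single head vector.

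**Theorem 6 (Indistinguishable Representations).** *There is an absolute constant $C_1\ge1$ such that, for all such $n$ and $L$, there are $x_1,\dots,x_L\in\mathbb R^D$ of norm at most $1/2$ with the following property. Let $0<\epsilon\le L^{-C_1n^3d}$, and for $\xi\in\{\pm1\}^L$ let $\phi_\xi(s)=x_s+\epsilon\xi_se_1$. Then there are distributions $Q_\xi$ over simple tasks on $[L]$ such that:*

*(a) $Q_\xi$ gives mass at least $1/2$ to the main task $(\mathrm{Unif}[L],e_1)$;*

*(b) the law of $n$ demonstrations from a task drawn from $Q_\xi$, with representation $\phi_\xi$, does not depend on $\xi$.*

The hidden bits must then be learned from the target data.

**Theorem 7 (Transfer Risk Lower Bound).** *Let $M\ge2$ and let $u\ge D\log(2D)$ be real. Suppose that (i) $N\le u$, or (ii) $N\le\sqrt M$ and $T\le M^u$. Then*
$$R^*(T,N,M)\ge cM^{-1+\exp(-Cu/D)}.$$
*In case (i), the minimax expected policy error is at least $c(1-\gamma)^{-1}M^{-1/2+\exp(-Cu/D)}$.*

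## Appendix C. Detailed Proofs

### C.1 Assumptions

The upper bound uses only (2) and the sampling model of Section 3. In particular, $\nu$ may depend on the head in any way. Since $B\ge1$ and $M\ge\max\{3,|\mathcal A|\}$, we have
$$e^\lambda\ge3e,\qquad\lambda\le2B\log M,\qquad\pi(a_0|s)\ge e^{-\lambda}.$$

For the lower bounds, split $\mathcal A$ into $\mathcal A_0\ni a_0$ and $\mathcal A_1$, of sizes $\lfloor|\mathcal A|/2\rfloor$ and $\lceil|\mathcal A|/2\rceil$. In the **simple task** $(\nu,w)$, with $\|w\|\le1$, every state is absorbing and the initial distribution is $\nu$. The head is $w_a=w$ on $\mathcal A_1$ and $w_a=0$ on $\mathcal A_0$.

The discounted state distribution of this task is $\nu$. The bit $y=\mathbf 1\{a\in\mathcal A_1\}$ has mean $\mathrm{sig}(b+\langle w,\phi(s)\rangle)$, where $b=\log(|\mathcal A_1|/|\mathcal A_0|)\in[0,\log2]$. Given $y$, the action is uniform on $\mathcal A_y$, so we identify a demonstration with $(s,y)$. On $[-1,1+\log2]$ we have $1/8\le\mathrm{sig}'\le1/4$.

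### C.2 Useful Definitions and Results

A class $\mathcal F$ **$\delta$-shatters** $s_1,\dots,s_m$ if there are levels $t_1,\dots,t_m$ such that, for each $\xi\in\{\pm1\}^m$, some $\theta\in\mathcal F$ satisfies $\xi_i(\theta(s_i)-t_i)\ge\delta$ for all $i$.

**Fact 1** (Alon et al. [1997]; Anthony and Bartlett [1999, Theorem 12.8]). *Let $\mathcal F\subseteq[-B,B]^V$ and $0<\delta\le1\le B$. If $\mathcal F$ $\delta$-shatters no set of more than $m\ge1$ points, then it has a $4\delta$-cover in sup norm of log-size at most $Cm\log^2(2|V|B/\delta)$.*

**Fact 2** (Forster [2002]). *Let a real matrix have rows indexed by $\xi\in\{\pm1\}^n$ and columns indexed by $I\subseteq[n]$. If each entry $(\xi,I)$ is nonzero with sign $\prod_{i\in I}\xi_i$, then its rank is at least $2^{n/2}$.*

**Lemma 1 (Local Low Rank).** *For $C_0$ large enough, $\dim U_\phi(\mathbf s)<2^{n/2}$. Moreover, if $\theta=\langle w,\phi(\cdot)\rangle$ with $\|w\|\le B$, then $\|\Pi_\phi(\mathbf s)p_\theta(\mathbf s)\|\le\eta:=e^{-12n\lambda}$.*

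*Proof.* Let $\Lambda=\log(2BD/\alpha)\ge\log2$. We have $k\le25nBD/\alpha$ and $\log n\le\log(2C_0)+2\Lambda$. The dimension is at most $(n+1)k^D$, whose logarithm is at most
$$D\log(50n^2BD/\alpha)\le D\big(\log25+2\log(2C_0)+5\Lambda\big).$$
This is less than $(n/2)\log2$ for large $C_0$.

For the second claim, we may assume that all $\phi(s_i)$ lie in one cell, and hence within distance $h\le3$ of a point $v$. Put $t(y)=\langle w,X_\phi(\mathbf s,y)-|y|v\rangle$, so that $|t(y)|\le nBh$. Then
$$p_\theta(\mathbf s)(y)=Z^{-1}e^{|y|\langle w,v\rangle}e^{t(y)},$$
where $Z$ is the normalizing constant. Replacing $e^t$ by its Taylor polynomial of degree $k-1$ gives a vector in $U_\phi(\mathbf s)$. The relative error in each coordinate is at most
$$\frac{e^{|t|}|t|^k}{k!}\le e^{3nB}\Big(\frac{3enB}{k}\Big)^kM^{-\alpha k/D}\le M^{-24nB}\le\eta,$$
where we used $k\ge24nB\ge3e^2nB$. Since $p_\theta(\mathbf s)$ is a probability vector, its distance from $U_\phi(\mathbf s)$ is at most $\eta$. $\square$

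The next lemma makes linear independence quantitative. It will be applied with $m$ as large as $2^n$, so it is essential that the exponent involves $\log m$ rather than $m$. For $\beta\in\mathbb Z_{\ge0}^D$, write $\omega^\beta=\prod_j\omega_j^{\beta_j}$ and $|\beta|=\sum_j\beta_j$.

**Lemma 2 (Moments on Integer Points).** *Let $\omega_1,\dots,\omega_m\in\mathbb Z^D$ have coordinates of absolute value at most $H\ge1$. Suppose that the matrix $(\omega_i^\beta)_{i\le m,\,|\beta|\le d}$ has rank $m$. Then for every $v\in\mathbb R^m$,*
$$\max_{|\beta|\le2d}\Big|\sum_iv_i\omega_i^\beta\Big|\ge(2m^2H^{2d})^{-1-\log m}\|v\|_\infty.$$

*Proof.* Normalize and reorder so that $1=|v_1|\ge\dots\ge|v_m|$, and set $v_{m+1}=0$. Let $\Delta$ be the left side, let $K=2m^2H^{2d}$, and let $g_j=|v_1\cdots v_j|^{1/j}$.

For each $j$, choose $j$ monomials of degree at most $d$ whose evaluation matrix $W$ on $\omega_1,\dots,\omega_j$ is invertible. Since $W$ has integer entries,
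$$\big|\det\big(W^\top\mathrm{diag}(v_1,\dots,v_j)W\big)\big|\ge g_j^j.$$
Each entry of this product has the form $\sum_{i\le j}v_i\omega_i^\beta$ with $|\beta|\le2d$. Its absolute value is therefore at most $\Delta+mH^{2d}|v_{j+1}|$. Hadamard's inequality gives
$$g_j\le m\big(\Delta+mH^{2d}|v_{j+1}|\big)\le K\max\{\Delta,|v_{j+1}|\}.$$

Let $j$ be the first index with $\Delta\ge g_j/K$. It exists because $v_{m+1}=0$. For $i<j$ we must have $|v_{i+1}|\ge g_i/K$, and so $g_{i+1}\ge g_iK^{-1/(i+1)}$. Thus $g_j\ge K^{-(1/2+\dots+1/m)}\ge K^{-\log m}$, which proves the claim. $\square$

### C.3 Proof of Theorem 3

Fix a task and an action $a\ne a_0$. Conditionally on the action at $s$ lying in $\{a_0,a\}$, the log-odds of $a$ are $\theta_a(s)$. Therefore
$$\mathbb E[Y_a(z)\mid\mathbf s,\text{task}]=m_a(\mathbf s)\,p_{\theta_a}(\mathbf s),\qquad m_a(\mathbf s)=\prod_i\big(\pi(a_0|s_i)+\pi(a|s_i)\big)\in[e^{-n\lambda},1].\tag{7}$$
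Write $\bar G_{\phi,\phi',a}=\mathbb E[G_{\phi,\phi',a}(z)\mid\text{task}]$. The two blocks are independent given the task, so $\hat\Gamma(\phi,\phi',a)$ has mean
$$\Gamma(\phi,\phi',a)=\mathbb E_Q\|\bar G_{\phi,\phi',a}\|^2.$$

*The selected statistic is small.* For $\|v\|\le n$ we have $\|\Psi(v)\|\le e^{nB/2}$. Hence, for any vector $f$,
$$\Big\|\sum_yf(y)\Psi(X_{\phi'}(\mathbf s,y))\Big\|\le2^{n/2}e^{nB/2}\|f\|\le e^{n\lambda/2}\|f\|.$$
It follows that each summand in (4) lies in $[-e^{n\lambda},e^{n\lambda}]$. With (7) and Lemma 1, it also follows that $\Gamma(\phi^*,\phi',a)\le e^{n\lambda}\eta^2$ for all $\phi'$ and $a$. Hoeffding's maximal inequality gives
$$\mathbb E\max_{\phi,\phi',a}|\hat\Gamma-\Gamma|\le e^{n\lambda}\sqrt{\frac{2\log(2|\mathcal A||\Phi|^2)}T}\le e^{n\lambda}\eta^2,$$
because $2\log(2|\mathcal A||\Phi|^2)\le(3\lambda+4)\log(2|\Phi|)\le e^{2\lambda}\log(2|\Phi|)$. By the choice of $\hat\phi$,
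$$\mathbb E\,\Gamma(\hat\phi,\phi^*,a)\le3e^{n\lambda}\eta^2.\tag{8}$$

*The statistic controls the constraint.* Fix $\phi$ and a task, and let $Z(\mathbf s)=\prod_i(1+e^{\theta_a(s_i)})\ge1$. By the choice of kernel,
$$\big\langle\Psi(X_{\phi^*}(\mathbf s,y)),\Psi(nw_a/B)\big\rangle=e^{\sum_iy_i\theta_a(s_i)}=Z(\mathbf s)\,p_{\theta_a}(\mathbf s)(y).$$
Since $\Pi_\phi(\mathbf s)$ is an orthogonal projection, (7) gives
$$\big\langle\bar G_{\phi,\phi^*,a},\Psi(nw_a/B)\big\rangle=\mathbb E_{\mathbf s}\Big[m_a(\mathbf s)Z(\mathbf s)\,\|\Pi_\phi(\mathbf s)p_{\theta_a}(\mathbf s)\|^2\Big].$$
By Cauchy–Schwarz,
$$\mathbb E_{\mathbf s}\|\Pi_\phi(\mathbf s)p_{\theta_a}(\mathbf s)\|^2\le e^{3n\lambda/2}\|\bar G_{\phi,\phi^*,a}\|.$$
Take $\phi=\hat\phi$, which is independent of the new task. Jensen's inequality and (8) bound the expectation of the right side by $\sqrt3\,e^{2n\lambda}\eta\le2e^{-10n\lambda}$. $\square$

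### C.4 Proof of Theorem 4

The admissible class is nonempty, since it contains zero by Lemma 1. Suppose that it $(1/M)$-shatters $n$ states $\mathbf s=(s_1,\dots,s_n)$ that $\hat\phi$ maps into one cell. Let $t_i\in[-B,B]$ be the levels and let $\theta^\xi$ be the shattering functions.

For $I\subseteq[n]$, define $f_I(y)=\prod_{i\in I}(y_i-\mathrm{sig}(t_i))$, so that $\|f_I\|\le2^{n/2}$. Independence of the bits gives
$$\langle f_I,p_{\theta^\xi}(\mathbf s)\rangle=\prod_{i\in I}\big(\mathrm{sig}(\theta^\xi(s_i))-\mathrm{sig}(t_i)\big).$$
This number has sign $\prod_{i\in I}\xi_i$. Its absolute value is at least $(e^{-\lambda}/4)^n$, because $\mathrm{sig}'\ge e^{-B}/4$ on $[-B,B]$.

Now replace each $p_{\theta^\xi}(\mathbf s)$ by its projection onto $U_{\hat\phi}(\mathbf s)$. By (5), each inner product changes by at most
$$2^{n/2}e^{-2n\lambda}<(e^{-\lambda}/4)^n,$$
where we used $e^\lambda\ge3e>4\sqrt2$. So no sign changes. By Lemma 1, the resulting matrix has rank at most $\dim U_{\hat\phi}(\mathbf s)<2^{n/2}$. This contradicts Fact 2.

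A shattered set therefore has fewer than $n$ states in each cell, and at most $nM^\alpha$ states in total. Fact 1 gives a $(4/M)$-cover of log-size at most $CnM^\alpha\log^2(BM)$, which we may clip to $[-B,B]$. A policy in $\mathcal P_V$ is specified by $|\mathcal A|-1$ elements of the cover. $\square$

### C.5 Proof of Theorem 5

Let $s_{M+1}\sim\nu$ be an independent test state and let $V=\{s_1,\dots,s_{M+1}\}$. Let $\mathcal E$ be the event that every $\theta_a$ of the target task, restricted to $V$, is admissible.

Under $Q$, Theorem 3 and Markov's inequality show that the inequality in (5) fails for a given action and a given tuple of distinct indices with probability at most $2e^{-6n\lambda}$. A union bound and the change of measure to $Q'$ give
$$\mathbb P(\mathcal E^c)\le M^n|\mathcal A|(M+1)^n\cdot2e^{-6n\lambda}\le 2e^{\lambda-4n\lambda}\le e^{-2\lambda}.$$

By convexity, $\mathbb ER(\hat\pi)\le\frac1{M+1}\sum_{j=0}^M\mathbb ER(\hat\pi_j)$. The prediction $\hat\pi_j(\cdot|s_{M+1})$ depends only on $\hat\phi$, the first $j$ demonstrations, the set $V$ and the test state. Exchanging $s_{j+1}$ with $s_{M+1}$ preserves $V$ and the joint law of the states and the first $j$ actions. We may therefore evaluate the $j$th posterior mean at $s_{j+1}$ instead.

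Condition on the source data, the target task and all $M+1$ states. The chain rule for KL divergence then yields
$$(M+1)\,\mathbb ER(\hat\pi)\le\mathbb E\,\mathrm{KL}\Big(\bigotimes_{i=1}^{M+1}\pi(\cdot|s_i)\ \Big\|\ \frac1{|\mathcal P_V|}\sum_{\pi'\in\mathcal P_V}\bigotimes_{i=1}^{M+1}\pi'(\cdot|s_i)\Big).$$
The right side is at most
$$\mathbb E\Big[\log|\mathcal P_V|+\min_{\pi'\in\mathcal P_V}\sum_{i=1}^{M+1}\mathrm{KL}\big(\pi(\cdot|s_i)\,\|\,\pi'(\cdot|s_i)\big)\Big].$$

Logits that differ by at most $\delta$ give log-probabilities that differ by at most $2\delta$. The minimum is thus at most $8(M+1)/M$ on $\mathcal E$, and at most $4B(M+1)$ always. Consequently
$$\mathbb ER(\hat\pi)\le\frac{\mathbb E\log|\mathcal P_V|}{M+1}+\frac8M+4Be^{-2\lambda}.$$
The last term is at most $M^{-2}$, and Theorem 4 bounds the first. $\square$

### C.6 Proof of Theorem 6

We choose the features so that the laws of $n$ demonstrations from finitely many tasks span every direction, with a quantitative bound. A small change of the representation can then be cancelled by reweighting these tasks.

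A *profile* is a vector $\mathbf n=(n_s)_{s\in[L]}$ of nonnegative integers with sum $n$. There are at most $L^n$ profiles. The *box* of a profile is the set of integer vectors $\mathbf k$ with $0\le k_s\le n_s$. It has $m=\prod_s(n_s+1)\le2^n$ elements. For $z\in\mathbb R^{L\times D}$, define
$$\omega_{\mathbf k}(z)=\Big(\prod_sz_{s,j}^{k_s}\Big)_{j\le D}\in\mathbb R^D.$$

**Step 1: for each profile, some $z$ makes $(\omega_{\mathbf k}(z)^\beta)_{\mathbf k,\,|\beta|\le d}$ have rank $m$.** Split the states into $D$ groups so that the product of the numbers $n_s+1$ within each group is at most $d/D$. For the first bound in (6), add each state in turn to the group with the smallest current product, which is at most $2^{n/D}$. For the second bound, use groups of nearly equal size.

Let $z_{s,j}$ be the $s$th prime if $s$ is in group $j$, and $1$ otherwise. The points $\omega_{\mathbf k}(z)$ are distinct, and each coordinate takes at most $d/D$ values. Products of univariate Lagrange polynomials therefore isolate each point and have degree at most $d$.

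**Step 2: one rational $z$ works for all profiles.** By Step 1, each profile has an $m\times m$ minor that is a nonzero polynomial in $z$, of degree at most $2^nnd$. The product of these minors has degree at most $H_0=(2L)^nnd$. Let $H_1=4dDH_0$. A nonzero polynomial of degree at most $H_0$ cannot vanish on a grid with $H_0+1$ values per coordinate. So the product is nonzero at some $z$ with
$$z_{s,j}\in\{1+i/H_1:\ i=0,\dots,H_0\}.$$

Fix this $z$ and set $x_{s,j}=2d\log z_{s,j}\in[0,1/(2D)]$, so that $\|x_s\|\le1/2$. Let $\mathcal W=\{\beta/(2d):|\beta|\le2d\}$, which lies in the unit ball. For $w=\beta/(2d)$,
$$\exp\Big\langle w,\sum_sk_sx_s\Big\rangle=\omega_{\mathbf k}^\beta.$$
The points $H_1^n\omega_{\mathbf k}$ have integer coordinates of size at most $H=(2H_1)^n$, and scaling preserves the rank. Apply Lemma 2 and undo the scaling, which costs a factor of at most $H^{2d}$. For every profile and every vector $v$ indexed by its box, we obtain
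$$\max_{w\in\mathcal W}\Big|\sum_{\mathbf k}v_{\mathbf k}\exp\Big\langle w,\sum_sk_sx_s\Big\rangle\Big|\ge\kappa_0\|v\|_\infty,\qquad\kappa_0=(2\cdot4^nH^{2d})^{-n-2}.\tag{9}$$

**Step 3: the tasks span every direction.** Let $\mathcal G$ consist of the main task and all simple tasks $(\nu,w)$ such that $w\in\mathcal W$ and $\nu$ is the empirical distribution of a list of at most $n$ states. Then $|\mathcal G|\le(2L)^n(2d+1)^D+1$.

The histogram of $n$ demonstrations is a pair $(\mathbf n,\mathbf k)$, recording the number of visits and the number of ones at each state. Let $A_0$ be the matrix whose columns are the laws of this histogram for the tasks in $\mathcal G$, under the representation $s\mapsto x_s$. We claim that
$$\|A_0^\top v\|_\infty\ge\kappa\|v\|_\infty\quad\text{for all }v,\qquad\kappa=30^{-n}\kappa_0.\tag{10}$$

Let $f_w(\mathbf s)$ be the mean of $v(\mathbf n,\mathbf k)$ given the states $\mathbf s$ and the head $w$. If $\mathbf s$ has profile $\mathbf n$, then
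$$f_w(\mathbf s)=\frac{\sum_{\mathbf k}v(\mathbf n,\mathbf k)\prod_s\binom{n_s}{k_s}e^{bk_s}\ \exp\langle w,\sum_sk_sx_s\rangle}{\prod_s(1+e^{b+\langle w,x_s\rangle})^{n_s}}.$$
Choose $\mathbf s$ whose profile contains an entry of $v$ of largest absolute value. The factors $\binom{n_s}{k_s}e^{bk_s}$ are at least one and the denominator is at most $5^n$. By (9), some $w\in\mathcal W$ satisfies $|f_w(\mathbf s)|\ge5^{-n}\kappa_0\|v\|_\infty$.

For this $w$, consider the homogeneous polynomial $F(\nu)=\sum_{\mathbf s'}f_w(\mathbf s')\prod_i\nu(s_i')$. If $(\nu,w)\in\mathcal G$, then $F(\nu)$ is an entry of $A_0^\top v$. Since $f_w$ is symmetric, the polarization identity gives
$$f_w(\mathbf s)=\frac1{n!}\sum_{\emptyset\ne I\subseteq[n]}(-1)^{n-|I|}|I|^nF(\nu_I),$$
where $\nu_I$ is the empirical distribution of $(s_i)_{i\in I}$. Thus $|f_w(\mathbf s)|\le(2e)^n\|A_0^\top v\|_\infty$, which proves (10).

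**Step 4: cancel the perturbation.** Since $D\le n$, we have $d\le8^n$. As $L\ge2$, it follows that $H$ and $|\mathcal G|$ are at most $L^{Cn^2}$, and that $\kappa\ge L^{-Cn^3d}$. For $C_1$ large enough, the hypothesis on $\epsilon$ therefore implies $\epsilon\le\kappa/(4n|\mathcal G|)$.

Define $A_\xi$ like $A_0$, with the representation $\phi_\xi$. Corresponding columns differ by at most $n\epsilon$ in $\ell_1$. Hence (10) holds for $A_\xi$ with $\kappa/2$ in place of $\kappa$. By duality, the image under $A_\xi$ of the unit $\ell_1$ ball contains the $\ell_1$ ball of radius $\kappa/2$.

Let $Q_0$ be the equal mixture of the point mass at the main task and the uniform distribution on $\mathcal G$. Since $\|(A_0-A_\xi)Q_0\|_1\le n\epsilon$, there is a vector $\Delta_\xi$ with
$$A_\xi\Delta_\xi=(A_0-A_\xi)Q_0,\qquad\|\Delta_\xi\|_1\le\frac{2n\epsilon}\kappa\le\frac1{2|\mathcal G|}.$$
Then $Q_\xi=Q_0+\Delta_\xi$ is nonnegative, gives the main task mass at least $1/2$, and satisfies $A_\xi Q_\xi=A_0Q_0$. All columns of $A_0$ and $A_\xi$ sum to one, so $Q_\xi$ does too. Finally, the law of an exchangeable sequence is determined by the law of its histogram, which gives (b). $\square$

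### C.7 Proof of Theorem 7

Set
$$n=\lceil4u\rceil+7,\qquad E=C_1n^3D\lceil(n+1)2^{n/D}\rceil,\qquad L=\lfloor M^{1/(12E)}\rfloor.$$
Since $u\ge D\log(2D)$, we have $D\le n\le16u$ and $\log(n+1)\le\log(2D)+n/D\le17u/D$. Hence $\log(24E)\le Cu/D$, and
$$\sqrt L\ge\tfrac12M^{\exp(-Cu/D)}.\tag{11}$$
We prove a lower bound of $L/(1024M)$ on the risk. Suppose first that $L\ge2$.

Let $\delta=1$ in case (i) and $\delta=M^{-3/4}$ in case (ii), and set $\epsilon^2=L/(\delta M)$. Since $L^{2E+1}\le M^{1/4}\le\delta M$, we have $\epsilon\le L^{-E}$, so Theorem 6 applies. Add a state $0$ with $\phi_\xi(0)=0$, and replace each $\nu$ by the mixture that puts mass $1-\delta$ on $0$ and weight $\delta$ on $\nu$. The class $\Phi=\{\phi_\xi\}$ has size $2^L\le2^M$.

*Source data.* The positions of the demonstrations outside state $0$ are independent of the tasks and of $\xi$. Condition on these positions. If each source task has at most $n$ of them, Theorem 6(b) shows that the law of the source data does not depend on $\xi$. This always happens in case (i). In case (ii) it fails with probability at most
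$$T(N\delta)^{n+1}\le M^{u-(n+1)/4}\le M^{-2}\le1/4.$$
So the source laws for any two values of $\xi$ are within $1/4$ in total variation.

*Target data.* Condition on the target being the main task. Let $q_\xi(s)=\mathrm{sig}(b+x_{s,1}+\epsilon\xi_s)$ and $\hat q(s)=\hat\pi(\mathcal A_1|s)$. Suppose that $\xi$ and $\xi'$ differ only at $s$. The KL divergence between their target samples is at most
$$M\cdot\frac\delta L\cdot\frac{(2\epsilon)^2}8=\frac12.$$
By Pinsker's inequality, the laws of all the data are within $1/2+1/4=3/4$ in total variation. Since $|q_\xi(s)-q_{\xi'}(s)|\ge\epsilon/4$,
$$\mathbb E_\xi|\hat q(s)-q_\xi(s)|+\mathbb E_{\xi'}|\hat q(s)-q_{\xi'}(s)|\ge\epsilon/16.$$

Averaging over uniform $\xi$ gives a mean error of at least $\epsilon/32$ at each $s\in[L]$. The main task has probability at least $1/2$ under every $Q_\xi$. By Pinsker's and Jensen's inequalities, the average risk is at least
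$$\frac12\cdot\delta\cdot2\Big(\frac\epsilon{32}\Big)^2=\frac L{1024M}.$$

With absorbing states, the policy error equals $(1-\gamma)^{-1}\mathbb E_{s\sim\nu}\mathrm{TV}(\pi(\cdot|s),\hat\pi(\cdot|s))$. In case (i), its average is therefore at least $\sqrt{L/M}/(64(1-\gamma))$.

If $L=1$, use one state, the single representation $\phi=e_1$, and $Q$ uniform on the two heads $\pm M^{-1/2}e_1$. The target's sign is independent of the source data, and the same two-point calculation gives both bounds with $L=1$. Inequality (11) completes the proof. $\square$

### C.8 Proof of Theorem 2

**(a)** Apply Theorem 6 with $n=\max\{N,D\}$, $L=64D$ and $\epsilon=L^{-C_1n^3d}$. By (6), $d\le D(n+1)^{64}$, so $\epsilon\ge\exp(-(2ND)^C)$. Here $b=0$. Draw $\xi$ uniformly. The source data, and hence $\psi$, are independent of $\xi$.

Fix $\psi$. As $w$ varies, the patterns $(\mathbf 1\{\langle w,\psi(s)\rangle>x_{s,1}\})_{s\le L}$ form a class of VC dimension at most $D$. By Sauer's lemma there are at most $(64e)^D$ of them. By Hoeffding's inequality, $(\mathbf 1\{\xi_s=1\})_{s\le L}$ is within Hamming distance $L/4$ of some pattern with probability at most $(64e)^De^{-8D}\le1/2$.

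At a state where the pattern of $w$ disagrees with $\xi$, the value $\mathrm{sig}(x_{s,1})$ lies between the prediction and the main task's action probability. These two therefore differ by at least $\epsilon/8$. By Pinsker's inequality, even the best head has average risk at least
$$\frac12\cdot\frac12\cdot\frac14\cdot2\Big(\frac\epsilon8\Big)^2=\frac{\epsilon^2}{512}.$$

**(b)** Take $\mathcal S=\{0,1\}$, $\phi^*(s)=s$ and $\phi'(s)=1-s$. Every task is the simple task with $\nu(1)=1/(4N)$ and $w=1$. We compare each representation's maximized log-likelihood on one source task with that of the uniform policy.

Under $\phi^*$, the gain is at most $\log2$ per visit to state $1$. Its mean is at most $(\log2)/4<0.18$.

Under $\phi'$, suppose there are $m\ge1$ visits to state $0$, which happens with probability at least $3/4$. The actions there are independent uniform signs; let $S$ be their sum. Since $\log(2\,\mathrm{sig}(t))\ge t/2-t^2/8$, the head $w=S/m$ gains at least $3S^2/(8m)$. The mean gain is therefore at least $9/32>0.28$.

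By the law of large numbers, $\phi'$ is selected with probability tending to one. Every head on $\phi'$ acts uniformly at state $1$, so the risk is at least
$$\frac{\mathrm{KL}\big(\mathrm{Ber}(\mathrm{sig}(1))\,\|\,\mathrm{Ber}(1/2)\big)}{4N}\ge\frac1{40N}.\qquad\square$$

### C.9 Proof of Theorem 1

Either $N=u$ or $T=M^u$, so Theorem 7 gives the lower bound on the risk. Case (i) of that theorem, applied with $N$ in place of $u$, gives the lower bound on the policy error.

For the upper bound, choose
$$\alpha=\max\Big\{\exp\Big(-\frac u{400C_0D}\Big),\ \frac1{\log M}\Big\}.$$
Then $n\le C_0D\log(2BD)+u/400+1\le u/101$, provided that the constant in the hypothesis on $u$ is large enough. In particular, $N\ge2n$. Since $e^B\le M$ and $\log(2|\Phi|)\le(M+1)\log2\le M$,
$$T\ge M^u\ge M^{101n}\ge(Me^B)^{50n}\log(2|\Phi|).$$

Theorem 5 therefore applies. Each of $B$, $D$ and $1/\alpha$ is at most $M$, so $n\le CD\log M$ and $\log(BM)\le2\log M$. Moreover, $M^\alpha\le e\,M^{\exp(-u/(400C_0D))}$. This proves the upper bound on the risk. The bound on the expected policy error follows from (1) and Jensen's inequality. $\square$
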